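\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bL}{\bm{\Lambda}}
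\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\scomp}{s_{\mathrm{comp}}}
\newcommand{\sstat}{s_{\mathrm{stat}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{The computational limit of consistent embedding for low rank stochastic blockmodel graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which stochastic blockmodels of bounded rank can be clustered efficiently. The edge probabilities are assumed to have a common order of magnitude, and the blocks at least polylogarithmic size. Otherwise the number of blocks, their sizes, their separation and the conditioning of the model may depend on the number of nodes $n$ in any way. Using the random dot product representation, we associate with each model a matrix recursion whose limit defines a critical edge density. We prove that a factor $n^{\epsilon}$ above this density, an iterated embedding that uses the model parameters recovers every block exactly in polynomial time. A factor $n^{\epsilon}$ below it, there are two blocks that no polynomial of degree $n^{\epsilon/25}$ in the adjacency matrix can tell apart. When the number of blocks is bounded, the parameters need not be known. We also locate the statistical threshold, and hence the exponent of the gap between the two thresholds for every such model. The results hold for directed and undirected graphs.
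\end{abstract}

\section{Background and Overview}

A common way to find groups in a network is to represent each node by a point in a low dimensional space and then cluster the points. The stochastic blockmodel \citep{Holland} is the usual test of such a method. \citet{STFP} used the fact that a blockmodel whose probability matrix has rank $d$ is a random dot product graph \citep{Young} in dimension $d$, however many blocks it has. They proved that clustering the leading singular vectors of the adjacency matrix is consistent. Their bound involves three constants, which measure conditioning, separation and the size of the smallest block. They noted that conditions on these constants are needed once the model changes with $n$, and that the number of blocks may then grow like a small power of $n$. Likelihood methods allow faster growth \citep{Choi}, but are expensive.

This leaves open which blockmodels can be clustered by a feasible method at all. The answer cannot be read from the spectrum. A small dense block may be visible to the likelihood and yet escape every known fast method, as in the planted clique problem. On the other hand, a block whose singular value is buried in the noise may be easy to find, because partial knowledge of the other blocks shows where to look.

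We give an answer for all blockmodels of bounded rank with comparable edge probabilities and expected block sizes at least $\log^2 n$. An embedding of a given precision lets us estimate the latent vectors, and these estimates let us embed further nodes with a new precision. Starting from a few nodes and iterating gives a limiting precision matrix. We show that, up to a factor $n^{o(1)}$ in the edge density, this matrix can be attained in polynomial time and cannot be exceeded by low degree polynomials. Algorithm~\ref{alg} outlines the procedure. It is a version of the power method for the adjacency spectral embedding, with a denoising step between multiplications.

The lower bound is an unconditional theorem about polynomials in the entries of the adjacency matrix. Such bounds are the standard evidence of computational hardness for planted problems \citep{Wein}. They do not rule out all polynomial time algorithms.

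Much is known when the blocks are few and of comparable size. The adjacency spectral embedding clusters perfectly \citep{Lyzinski}, the exact recovery threshold is attained efficiently \citep{AbbeSandon}, and so are the optimal error rates \citep{Zhou}. For many or unequal blocks there are sufficient conditions \citep{McSherry,Rohe,LeiRinaldo,Jalali}, and \citet{Ailon} showed that removing large blocks can expose small ones. Matching low degree lower bounds are known for particular families, including the planted dense subgraph and blockmodels at the Kesten--Stigum threshold \citep{SchrammWein,SohnWein}.

Our recursion is the state evolution of approximate message passing \citep{Lesieur}, with an added term that represents a bounded number of labeled nodes. In spiked matrix models, state evolution gives the best limiting mean square error among polynomials of constant degree \citep{MontanariWein} and, by recent work of \citet{Li} and \citet{Fu}, of growing degree. These are the results closest to ours. In particular, \citet{Li} bounds cumulants conditionally on a Gaussian channel set at the fixed point, and we use this device too. Those results are sharp in the constant, which ours is not. However, a limiting mean square error does not see blocks of size $o(n)$, or weak directions in the latent space, and in a general blockmodel these decide the outcome. Our estimates hold in every direction and uniformly over the latent distribution.

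\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input}: $\bA\in\{0,1\}^{n\times n}$
\STATE \textbf{Parameters}: $\bP$, $\rho$, $\epsilon$
\STATE \textit{Step 1}: Compute $T$ steps of the recursion in Eqn.~\ref{eq:rec}. Fix three disjoint sets of $\lfloor n/3\rfloor$ nodes. Do Steps 2--4 with $V$ equal to each set and $R=[n]\setminus V$.
\STATE \textit{Step 2}: For each of polynomially many settings, embed the nodes of $R$ using only edges that meet $V$ (Section~\ref{sec:embed}).
\STATE \textit{Step 3}: Round each embedding to a block assignment. Keep the assignment with least square error on the edges inside $R$.
\STATE \textit{Step 4}: Join two nodes of $R$ if their fitted rows and columns satisfy Eqn.~\ref{eq:join}.
\RETURN the connected components of the joined pairs.
\end{algorithmic}
\caption{Clustering by iterated embedding for directed graphs.}
\label{alg}
\end{algorithm}

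Section~\ref{sec:model} defines the model, the recursion and the embedding. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:ext} treats unknown parameters, the statistical threshold and the relation to the spectrum. Undirected graphs are covered in Section~\ref{sec:undir}, an example is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses limitations. The technical lemmas are proved in the appendix.

\section{Model and Embedding}\label{sec:model}

We write $|x|$ for the Euclidean norm, $\|x\|_{\bG}^2=x^T\bG x$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The semidefinite order is $\preceq$, and $e_1,e_2,\dotsc$ are the standard basis vectors.

\subsection{Stochastic Blockmodel}

The parameters are $\bP\in[0,1]^{K\times K}$ and a probability vector $\rho$ on $[K]$, with $K\ge2$. The labels $\tau(u)$, $u\in[n]$, are independent with law $\rho$. Given $\tau$, the entries $\bA_{uv}$, $u\ne v$, are independent Bernoulli variables with means $\bQ_{uv}=\bP_{\tau(u)\tau(v)}$. We assume that the vectors $(\bP_{a\cdot},\bP_{\cdot a})\in\Re^{2K}$ are distinct, and we put $p=\max_{a,b}\bP_{ab}$.

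All of $K$, $\bP$ and $\rho$ may depend on $n$. We require only that, for fixed $d$ and $\kappa>0$,
\begin{itemize}
\item[(C1)] $\mathrm{rank}(\bP)\le d$;
\item[(C2)] $n\rho_a\ge\log^2n$ for all $a$;
\item[(C3)] $\bP_{ab}(1-\bP_{ab})\ge\kappa p$ for all $a,b$.
\end{itemize}

\subsection{Stochastic Blockmodel as a Dot Product Graph}

The vectors $(\bP_{a\cdot},\bP_{\cdot a})$ span a space of dimension $r\le2d$. Choose $r$ of them that span a parallelepiped of largest volume, as in \citet{Awerbuch}. Number the corresponding blocks $1,\dotsc,r$ and call them the anchor blocks. Let $x_a\in\Re^r$ be the coordinates of $(\bP_{a\cdot},\bP_{\cdot a})$ in this basis, and let $\bB$ be the leading $r\times r$ submatrix of $\bP$. By Cramer's rule every coordinate lies in $[-1,1]$. Thus
\[
\bP_{ab}=x_a^T\bB x_b,\qquad |x_a|^2\le r,\qquad x_i=e_i\ \text{ for } i\le r .
\]
The latent vector of node $u$ is $X_u=x_{\tau(u)}$. Let $X$ be a generic copy and $\bS=\E[XX^T]$. By (C2), $\bI\preceq n\bS$.

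\subsection{The Precision Recursion}

Let $G$ be a standard Gaussian vector in $\Re^r$, independent of $X$. An observation of $X$ with precision $\bG\succeq0$ is $Y=\bG^{1/2}X+G$. Define
\[
m_{\bG}(y)=\E[X\mid Y=y],\qquad \bM(\bG)=\E[m_{\bG}(Y)m_{\bG}(Y)^T],
\]
\[
\cT(\bN)=p^{-1}(\bB\bN\bB^T+\bB^T\bN\bB).
\]
An observation with smaller precision can be simulated from one with larger precision, so $\bM$ is monotone. It is also continuous, and $\bM(\bG)\preceq\bS$. The matrix $\cT(\bI)$ is positive definite because the vectors of the anchor blocks are linearly independent.

For $s>0$ consider the recursion
\begin{equation}\label{eq:rec}
\bN_0=\bI,\qquad \bG_t=s\,\cT(\bN_t),\qquad \bN_{t+1}=\bI+n\bM(\bG_t).
\end{equation}
The term $\bI$ stands for one labeled node in each anchor block. The iterates increase and are bounded, so they converge to limits that satisfy
\begin{equation}\label{eq:fix}
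\bG(s)=s\,\cT(\bN(s)),\qquad \bN(s)=\bI+n\bM(\bG(s)).
\end{equation}
Both limits are monotone in $s$. With $\bO=\cT(n\bS)$, define
\[
\scomp=\inf\Big\{s:\min_{a\ne b}\|x_a-x_b\|_{\bG(s)}\ge1\Big\},\qquad
\sstat=\Big(\min_{a\ne b}\|x_a-x_b\|_{\bO}^2\Big)^{-1}.
\]
Explicitly,
\begin{equation}\label{eq:omega}
\|x_a-x_b\|_{\bO}^2=\frac np\sum_c\rho_c\big[(\bP_{ac}-\bP_{bc})^2+(\bP_{ca}-\bP_{cb})^2\big].
\end{equation}
Since $\bG(s)\preceq2s\bO$, we have $\sstat\le2\scomp$.

If each edge is retained with probability $\theta$, then $\bP$ becomes $\theta\bP$, conditions (C1)--(C3) still hold, and both quantities are divided by $\theta$. They should therefore be read as critical fractions of the edges.

\subsection{Embedding}\label{sec:embed}

Fix $\epsilon>0$. In the embedding and its analysis, $\bN_t$ and $\bG_t$ are the iterates for $s=n^{-\epsilon/2}$. We use the constants
\[
T=\lceil4r/\epsilon\rceil,\qquad k=\lceil32/\epsilon\rceil,\qquad q=k+\lceil48(k+1)/\epsilon\rceil .
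\]
The noise in a graph is not Gaussian, so we do not apply $m_{\bG_t}$ directly. Put $g_t(z)=\E\, m_{\bG_t}(z+G)$. Given $Z_1,\dotsc,Z_q\in\Re^r$, let the \emph{pilot} $c$ be the coordinatewise median of $Z_{k+1},\dotsc,Z_q$, clipped to $[-n,n]^r$, and let
\[
\Psi_t(Z_1,\dotsc,Z_q)=\sum_{j=0}^{k-1}\frac1{j!}\nabla^jg_t(c)[Z_1-c,\dotsc,Z_j-c].
\]
This is Taylor series bias correction with sample splitting; see \citet{JiaoHan}.

Let $V$ be a set of $\lfloor n/3\rfloor$ nodes. Take $q$ complete $q$-ary trees of height $T$, with leaves at level $0$. To their vertices assign disjoint subsets of $V$, called layers, of a common size $\ell$ proportional to $n$. The \emph{settings} of a layer $L$ are nodes $v_1,\dotsc,v_r\in L$ and a matrix $\bJ\in\Re^{r\times4r}$ with $\|\bJ\|\le1$.

We define a map $Z_L$ for each layer, from the leaves upward. If $L$ has level $t\ge1$ and children $L_1,\dotsc,L_q$, then for $v\in L$ put
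\[
h_v'=\frac n\ell\,\bN_t^{-1/2}\,\Psi_{t-1}\big(Z_{L_1}(v),\dotsc,Z_{L_q}(v)\big).
\]
At level $0$ put $h'_v=0$. Let $h_v\in\Re^{2r}$ be $h_v'$ followed by the $r$ indicators $1\{v=v_i\}$, and define
\begin{equation}\label{eq:Z}
Z_L(u)=p^{-1/2}\,\bJ\sum_{v\in L}\begin{pmatrix}\bA_{uv}h_v\\ \bA_{vu}h_v\end{pmatrix}.
\end{equation}
The embedding $Z(u)$ of a node $u\in R=[n]\setminus V$ is the pilot formed from the values $Z_L(u)$ at the $q$ roots.

\subsection{Clustering Criterion}

An embedding gives an assignment $z:R\to[K]$, where $z(u)$ minimizes $|Z(u)-\bG_T^{1/2}x_a|$ over $a$. The fitted matrix is $\bT_{uv}=\bP_{z(u)z(v)}$. Let $\|\cdot\|_R^2$ be the sum of squares over the entries $u\neq v$ in $R$. Among the candidate assignments we keep one that minimizes $\|\bA-\bT\|_R^2$. We then join $u,u'\in R$ if
\begin{equation}\label{eq:join}
\sum_{v\in R\setminus\{u,u'\}}\big[(\bT_{uv}-\bT_{u'v})^2+(\bT_{vu}-\bT_{vu'})^2\big]\le p\log^2n .
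\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Notation}

We consider a sequence of models satisfying (C1)--(C3), and $n$ is always large. Constants $C$ and implied constants may depend on $d$, $\kappa$ and $\epsilon$ only. An event holds with high probability if its probability tends to one.

Two sequences of laws $\PP,\PP'$ of $\bA$ are \emph{indistinguishable in degree $D$} if
\[
|\E f-\E'f|\le o(1)\big(\sqrt{\Var f}+\sqrt{\Var'f}\big)
\]
uniformly over real polynomials $f$ of degree at most $D$ in the entries of $\bA$. The coefficients of $f$ may depend on the parameters. Let $\PP_{a,b}$ be the law of $\bA$ given $\tau(1)=a$ and $\tau(2)=b$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Assume (C1)--(C3) and fix $\epsilon>0$.
\begin{itemize}
\item[(a)] If $\scomp<n^{-\epsilon}$, then Algorithm~\ref{alg} runs in time $n^{O(1)}$ and with high probability returns exactly the partition of the nodes into blocks.
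\item[(b)] If $\scomp>n^{\epsilon}$, then there are blocks $a\ne b$ such that $\PP_{a,a}$ and $\PP_{b,a}$ are indistinguishable in degree $n^{\epsilon/25}$.
\end{itemize}
\end{theorem}

Part (b) concerns deciding whether nodes $1$ and $2$ share a block. Any method that recovers the partition solves this problem: after a random relabeling of the nodes, fixing two labels changes the model by $o(1)$ in total variation, by (C2).

The theorem follows from two propositions, which describe the attainable resolution for each pair of blocks separately. The first shows that the embedding has precision at least $\bG(n^{-\epsilon})$. The second shows that polynomials cannot resolve latent vectors that are close in the metric of $\bG(n^\epsilon)$. We prove the propositions here and the lemmas in Appendix~\ref{app}.

We begin with the embedding. The first lemma shows that a bounded number of rounds is enough.

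\begin{lemma}\label{lem:rounds}
$\bG(n^{-\epsilon})\preceq\bG_T$.
\end{lemma}

The next shows that $\Psi_t$ imitates the Gaussian denoiser, given only two moments of its inputs.

\begin{lemma}\label{lem:denoise}
Let $Z_1,\dotsc,Z_q$ be independent with mean $z$, where $|z|\le n$ and $\E|Z_i-z|^2\le n^{-\epsilon/4}$. Then the pilot satisfies $|c-z|\le\sqrt r\,n^{-\epsilon/16}$ with probability at least $1-n^{-2}$. Moreover, for every matrix $\bH$ with $\|\bH\|\le1$,
\[
|\E\Psi_t-g_t(z)|\le1/n,\qquad \E|\bH\Psi_t|^2\le C\,\E|\bH m_{\bG_t}(z+G)|^2+1/n .
\]
\end{lemma}

\begin{proposition}\label{prop:upper}
Suppose $np\ge1$. In polynomial time, and without reading the edges inside $R$, one can list embeddings such that with high probability one of them satisfies $\max_{u\in R}|Z(u)-\bG_T^{1/2}X_u|\le1/3$.
\end{proposition}

\begin{proof}
The \emph{territory} of a layer is the union of the layer and its descendants. We first choose the settings of each layer as a function of the labels and edges inside its territory. Call a layer $L$ of level $t$ \emph{good} if, given this information, the following holds for every block $a$: for a node $u$ of block $a$ outside the territory, $Z_L(u)$ has mean $\bG_t^{1/2}x_a$ and total variance at most $n^{-\epsilon/4}$. Note that $|\bG_t^{1/2}x_a|^2\le2\|x_a\|_{\bO}^2\le4n$. We show by induction on the level that every layer is good with high probability.

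By (C2), with high probability we can take $v_i\in L$ in anchor block $i$ for each $i$. Then
\[
\bF=\sum_{v\in L}X_vh_v^T=[\bF'\mid\bI],\qquad\text{where } \bF'=\sum_{v\in L}X_vh_v'^T .
\]
We claim that with high probability
\begin{equation}\label{eq:F}
\sum_{v\in L}|h_v|^2\le\log n\qquad\text{and}\qquad \bN_t\preceq2\log n\;\bF\bF^T .
\end{equation}
This is clear at level $0$. For $t\ge1$, condition on the territories of the children and suppose the children are good. The pairs $(X_v,h_v')$, $v\in L$, are then independent and identically distributed. Given $X_v$, the $q$ inputs of $\Psi_{t-1}$ use disjoint sets of edges, so Lemma~\ref{lem:denoise} applies with $\bH=\bN_t^{-1/2}$. Since $\E[Xg_{t-1}(\bG_{t-1}^{1/2}X)^T]=\bM(\bG_{t-1})=(\bN_t-\bI)/n$, it gives
\[
\|\E\bF'-\bN_t^{1/2}\|\le C,\qquad
\sum_{v\in L}\E|h_v'|^2\le\frac{n^2}{\ell}\Big(C\tr\big(\bN_t^{-1}\bM(\bG_{t-1})\big)+\frac1n\Big)\le C .
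\]
The total variance of $\bF'$ is at most $r\sum_v\E|h'_v|^2$. By Markov's inequality, with high probability the first part of Eqn.~\ref{eq:F} holds and $\|\bF'-\bN_t^{1/2}\|^2\le\log n$. The latter gives $\bN_t\preceq2\bF'\bF'^T+2\log n\,\bI$, which proves the claim.

The conditional mean of $Z_L(u)$ is $\bJ\bL X_u$, where
\[
\bL=p^{-1/2}\begin{pmatrix}\bF^T\bB^T\\ \bF^T\bB\end{pmatrix},\qquad
\bL^T\bL=\cT(\bF\bF^T)\succeq\frac{n^{\epsilon/2}}{2\log n}\,\bG_t .
\]
Take $\bJ=\bG_t^{1/2}(\bL^T\bL)^{-1}\bL^T$. Then $\bJ\bL=\bG_t^{1/2}$ and $\|\bJ\|^2\le2n^{-\epsilon/2}\log n$. The total variance of $Z_L(u)$ is at most $2\|\bJ\|^2\sum_v|h_v|^2\le n^{-\epsilon/4}$. So $L$ is good.

There are boundedly many layers, so all roots are good with high probability. Lemma~\ref{lem:denoise} and a union bound then give $|Z(u)-\bG_T^{1/2}X_u|=o(1)$ for all $u\in R$.

It remains to find the settings. They consist of boundedly many nodes and boundedly many real numbers in $[-1,1]$. For any graph and any choice of the nodes, $Z(u)$ is a composition of boundedly many maps, each with size and Lipschitz constant $n^{O(1)}$ on the relevant range. It therefore suffices to try all choices of the nodes, and all matrices $\bJ$ on a grid of mesh $n^{-C}$. For the same reason, the matrices in Eqn.~\ref{eq:rec} and the derivatives of $g_t$ are needed only to accuracy $n^{-C}$. They are given by Gaussian integrals of $n^{O(1)}$-Lipschitz functions, with polynomial weights, in the fixed dimension $r$. Quadrature computes them in polynomial time.
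\end{proof}

The unused edges let us choose from the list.

\begin{lemma}\label{lem:select}
Let $R$ be a fixed set of at least $2n/3$ nodes.
\begin{itemize}
\item[(i)] Given $\tau$, let $\bT$ be a fixed matrix with entries in $[0,p]$, and put $\eta=\|\bT-\bQ\|_R^2$. Then $\|\bA-\bT\|_R^2\ge\|\bA-\bQ\|_R^2+\eta/2$ with probability at least $1-e^{-\eta/(35p)}$.
\item[(ii)] If $\sstat\le\log^{-3}n$, then with high probability, for every $\bT$ with $\|\bT-\bQ\|_R^2\le p\log^{3/2}n$, Eqn.~\ref{eq:join} holds exactly when $\tau(u)=\tau(u')$.
\end{itemize}
\end{lemma}

We turn to the lower bound.

\begin{proposition}\label{prop:lower}
If $\|x_a-x_b\|_{\bG(n^\epsilon)}\le1$, then $\PP_{a,a}$ and $\PP_{b,a}$ are indistinguishable in degree $n^{\epsilon/25}$.
\end{proposition}

For this proposition and its two lemmas, put
\[
s=n^\epsilon,\quad D=\lfloor n^{\epsilon/25}\rfloor,\quad \bN=\bN(s),\quad \bG=\tfrac12\bG(s),\quad \gamma_i=\bG^{1/2}e_i,\quad \delta=x_b-x_a .
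\]
Eqn.~\ref{eq:fix} becomes
\begin{equation}\label{eq:fix2}
\cT(\bN)=(2/s)\bG,\qquad \bN=\bI+n\bM(2\bG).
\end{equation}

We reveal side information $Y=(Y_u)_{u\ge3}$ that uses half of the limiting precision. The other half is kept for the proof of Lemma~\ref{lem:side}. Let $G_u$ be independent standard Gaussian vectors. Set $Y_u=\bG^{1/2}X_u+G_u$ if $|G_u|\le\log n$, and let $Y_u$ be the label $\tau(u)$ otherwise. The law of $Y$ is the same under both hypotheses, and given $Y$ the latent vectors are independent.

Let $\E_u$ denote expectation given $Y_u$. For $u=1,2$, let it denote expectation under $X_u=x_a$. Put $\xi_u=X_u-\E_uX_u$. Let $\cK_u(y_1,\dotsc,y_j)$ be the joint cumulant of $y_1^TX_u,\dotsc,y_j^TX_u$ under $\E_u$ (see Appendix~\ref{app:cum}). Call a vector $\xi$ \emph{short} if $|\xi|^2\le4r$ and $\|\xi\|_{\bG}\le2\log n$. Every $\xi_u$ is short, and so is $\delta$.

\begin{lemma}\label{lem:side}
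With high probability $Y$ has both of the following properties.
\begin{itemize}
\item[(i)] For all $0\le j<D$ and $y\in\Re^r$,
\[
\sum_{u=1}^n\ \sum_{i_1,\dotsc,i_j\in[r]}\cK_u(y,\gamma_{i_1},\dotsc,\gamma_{i_j})^2\le D^{4(j+1)}\,y^T\bN y .
\]
\item[(ii)] There is a function $w\ge0$ on $\Re^r\times\Re^r$ such that, for all vectors,
\[
|(\xi^T\bB\zeta)(\xi'^T\bB\zeta')|\le\frac{pD^9}{s}\,w(\xi,\xi')\,w(\zeta,\zeta').
\]
It satisfies $w\le D$ on pairs of short vectors, and $\sum_u\E_uw(\xi_u,\xi_u')^2\le r^2$, where $\xi_u'$ is a conditionally independent copy of $\xi_u$.
\end{itemize}
\end{lemma}

A \emph{diagram} $H$ is a directed multigraph without loops or isolated vertices, in which some vertices of degree one are marked. A \emph{placement} $\phi$ is any map from the unmarked vertices to $[n]$. Put $\bB$ on each edge, $\delta$ on each marked vertex, and the tensor $\cK_{\phi(v)}$ of order $\deg v$ on each unmarked vertex $v$. Summing over an index in $[r]$ at every half-edge gives a number $\val(H,\phi)$. In the next lemma, property (i) controls the trees in a diagram and property (ii) controls what remains.

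\begin{lemma}\label{lem:diagram}
Suppose $Y$ has the properties in Lemma~\ref{lem:side}. If $H$ has $j\le D$ edges and each of its components contains a mark, then $\sum_\phi\val(H,\phi)^2\le(D^{17}p/s)^j$.
\end{lemma}

The passage from such a bound to polynomials follows the method of \citet{SchrammWein}, in the form for two planted laws due to \citet{Rush}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\E_a$ and $\E_b$ for expectations under $\PP_{a,a}$ and $\PP_{b,a}$. Let $\mathcal G$ be the event in Lemma~\ref{lem:side}, and fix $Y\in\mathcal G$. For a set $\alpha$ of edges put $\bQ^\alpha=\prod_{(u,v)\in\alpha}X_u^T\bB X_v$.

Apply the moment--cumulant formula at each node. This writes $\E_a[\bQ^\alpha\mid Y]$ as a sum over \emph{splittings} of $\alpha$, that is, over partitions of the half-edges at each node. Each part becomes a vertex placed at that node, and the term is the value of the resulting unmarked diagram. Under $\E_b$ the only change is that the first cumulant at node $1$ is $x_a+\delta$. So $\E_b[\bQ^\alpha\mid Y]$ is the sum over splittings in which any of the singletons at node $1$ may be marked. Separating the components that contain a mark from the others gives
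\begin{equation}\label{eq:conv}
\E_b[\bQ^\alpha\mid Y]=\sum_{\beta\subseteq\alpha}c_\beta\,\E_a[\bQ^{\alpha\setminus\beta}\mid Y].
\end{equation}
Here $c_\emptyset=1$, and $c_\beta$ is the total value of the marked splittings of $\beta$ that have a mark in every component.

A set of $j$ edges has at most $(4j)^{2j}$ marked splittings. There are also at most $(4j)^{2j}$ diagrams with $j$ numbered edges, and a diagram with its placement determines $\beta$ and the marked splitting. The Cauchy--Schwarz inequality and Lemma~\ref{lem:diagram} give
\begin{equation}\label{eq:sum}
\sum_{1\le|\beta|\le D}\frac{c_\beta^2}{(\kappa p)^{|\beta|}}\le\sum_{j=1}^D\Big(\frac{(4D)^4D^{17}}{\kappa s}\Big)^j=o(1).
\end{equation}

Let $f$ have degree at most $D$. We may take $f$ multilinear, so that $\E[f(\bA)\mid\tau]=f(\bQ)$. Let $\partial_\beta$ denote the mixed derivative in the entries indexed by $\beta$. By Eqn.~\ref{eq:conv},
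\[
\E_b[f\mid Y]-\E_a[f\mid Y]=\sum_{1\le|\beta|\le D}c_\beta\,\E_a[\partial_\beta f(\bQ)\mid Y].
\]
The expansion $f(\bA)=\sum_\beta\partial_\beta f(\bQ)(\bA-\bQ)^\beta$ is orthogonal given $\tau$. By (C3),
\[
\Var(f\mid\tau)\ge\sum_{\beta\ne\emptyset}(\kappa p)^{|\beta|}\,(\partial_\beta f(\bQ))^2 .
\]
With Eqn.~\ref{eq:sum}, the last two displays show that on $\mathcal G$,
\[
|\E_b[f\mid Y]-\E_a[f\mid Y]|\le o(1)\,\E_a[\Var(f\mid\tau)\mid Y]^{1/2}.
\]
Averaging gives $|\E_b[f1_{\mathcal G}]-\E_a[f1_{\mathcal G}]|\le o(1)\sqrt{\Var_af}$. Under either law, $|\E[f1_{\mathcal G}]-\PP(\mathcal G)\E f|\le\sqrt{\PP(\mathcal G^c)\Var f}$. Since $\PP(\mathcal G)$ is the same under both laws and tends to one, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We have $\sstat<2n^{-\epsilon}$, so $np\ge1$ by Eqn.~\ref{eq:omega}. By Lemma~\ref{lem:rounds} the points $\bG_T^{1/2}x_a$ are at least distance one apart. By Proposition~\ref{prop:upper}, with high probability one candidate assignment equals $\tau$ on $R$. Given $\tau$, the list is independent of the edges inside $R$, and it has polynomial length. Lemma~\ref{lem:select}(i) and a union bound show that with high probability the selected matrix has $\|\bT-\bQ\|_R^2\le p\log^{3/2}n$. By Lemma~\ref{lem:select}(ii), Step 4 is then correct on all pairs in $R$. Every pair of nodes lies in one of the three sets $R$.

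(b) By the definition of $\scomp$, some $a\ne b$ have $\|x_a-x_b\|_{\bG(n^\epsilon)}<1$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\section{Extensions}\label{sec:ext}

When the number of blocks is bounded, a single algorithm attains the threshold for every model. In particular, it estimates $K$ consistently.

\begin{corollary}\label{cor:unknown}
If $K\le K_0$ for a fixed $K_0$, then Theorem~\ref{thm:main}(a) holds for a polynomial time algorithm that is given only $\bA$, $K_0$, $\kappa$ and $\epsilon$.
\end{corollary}

\begin{proof}
The embedding depends on the model only through $K$, $r$ and the boundedly many numbers in $p^{-1/2}$, $\log\rho_a$, $x_a$, $\bG_t^{1/2}$ and $\bN_t^{-1/2}$. These have size $n^{O(1)}$, and the embedding is $n^{O(1)}$-Lipschitz in them. We add them to the grid search.

Let $\hat p$ be $2/\kappa$ times the edge density inside $V$. With high probability $p\le\hat p\le4p/\kappa$. To form $\bT$, search also over a grid of mesh $n^{-4}$ for $\bP$ in $[0,\hat p]^{K\times K}$. With high probability some candidate then has square error at most $\|\bA-\bQ\|_R^2+p$. The proof of Lemma~\ref{lem:select} is unchanged if $\hat p$ replaces $p$ there and in Eqn.~\ref{eq:join}, and we conclude as before.
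\end{proof}

Without a limit on computation, the threshold is $\sstat$. The ratio $\scomp/\sstat$ therefore measures the gap between the two thresholds.

\begin{theorem}\label{thm:stat}
Assume (C1)--(C3). If $\sstat\le\log^{-3}n$, then the partition can be recovered exactly with high probability. If $\sstat\to\infty$, then for some $a\ne b$ the total variation distance between $\PP_{a,a}$ and $\PP_{b,a}$ tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app}. The last result of this section shows that there is no gap when the spectrum is well above the noise, whatever the number of blocks.

\begin{proposition}\label{prop:spec}
Let $\sigma$ be the smallest nonzero singular value of the matrix with entries $n\sqrt{\rho_a\rho_b}\,\bP_{ab}$. Then $\sstat/2\le\scomp\le\sstat+np/\sigma^2$.
\end{proposition}

\begin{proof}
Change coordinates so that $\bS=\bI$. The smallest nonzero singular value of $\bB$ is then $\sigma/n$. If $y$ is a unit vector and $\bG\succeq\lambda yy^T$, linear prediction of $y^TX$ gives $y^T\bM(\bG)y\ge\lambda/(1+\lambda)$.

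Let $\mu$ be the minimum of $y^T\bM(\bG(s))y$ over unit vectors $y$ in the row space or the column space of $\bB$. It is positive because $\bG(s)$ is positive definite. By Eqn.~\ref{eq:fix}, $\bG(s)\succeq s\mu\bO$. Hence $\bG(s)\succeq\lambda yy^T$ for every such $y$, with $\lambda=s\mu\sigma^2/(np)$. So $\mu\ge\lambda/(1+\lambda)$, which rearranges to $s\mu\ge s-np/\sigma^2$. Thus $\bG(s)\succeq(s-np/\sigma^2)\bO$, and the upper bound follows. The lower bound was noted after Eqn.~\ref{eq:omega}.
\end{proof}

\section{Undirected Version}\label{sec:undir}

In the undirected model $\bP$ and $\bA$ are symmetric, and the entries above the diagonal are independent given $\tau$. Now $\bB$ is symmetric and $r=\mathrm{rank}(\bP)$. We keep all the definitions above.

\begin{theorem}
All results of Sections~\ref{sec:main} and~\ref{sec:ext} hold for undirected graphs, with $70$ in place of $35$ in Lemma~\ref{lem:select}.
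\end{theorem}

\begin{proof}
The two halves of the vector in Eqn.~\ref{eq:Z} now coincide. We used only its mean and total variance, which obey the same formula and bound. In Lemma~\ref{lem:select} and Theorem~\ref{thm:stat}, sums of independent terms run over unordered pairs. In Proposition~\ref{prop:lower}, take the variables to be $\bA_{uv}$ with $u<v$. This only restricts the edge sets that occur.
\end{proof}

\section{An Example}\label{sec:ex}

We compute the thresholds for an undirected model of rank two in which the statistical, computational and spectral thresholds all differ. There are $J\ge2$ equally likely degree classes, with weights $\omega_j=\frac12+\frac j{2J}$. Class $J$ is divided into a special block of expected size $b$ and an ordinary block, where $\log^2n\le b\le n/(2J)$. Let $\chi$ be the indicator of the special block. Nodes with attributes $(\omega,\chi)$ and $(\omega',\chi')$ are adjacent with probability $(\omega\omega'+\chi\chi')/4$. We claim that
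\begin{equation}\label{eq:ex}
\sstat\asymp\frac{J^2}n+\frac1b,\qquad \scomp=n^{o(1)}\Big(\frac{J^2}n+\frac1{1+b^2J/n}\Big).
\end{equation}

Use the coordinates $X=(\omega,\chi)^T$. Up to constant factors in the semidefinite order, $\bS\asymp\mathrm{diag}(1,b/n)$, $\bG_0\asymp s\bI$ and $\bG_{t+1}\asymp s(\bI+n\bM(\bG_t))$. This gives $\sstat$, and with it $\scomp\gtrsim J^2/n$.

Let $\pi=bJ/n$, and let $\lambda_t=(\bG_t)_{22}$ be the squared distance between the two blocks of class $J$. Revealing $\omega$ can only increase $\bM(\bG_t)_{22}$. Within class $J$ the posterior mean of $\chi$ is at most $2\pi$ times the likelihood ratio, which has mean $e^{\lambda_t}$ in the special block. So $\bM(\bG_t)_{22}\le2\pi^2e^{\lambda_t}/J$, and
\[
\lambda_{t+1}\le Cs\,(1+e^{\lambda_t}b^2J/n).
\]
If $s(1+b^2J/n)$ is a small constant, then $\lambda_t\le1/2$ for all $t$. This completes the lower bound on $\scomp$.

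Conversely, suppose $s\ge CJ^2\log n/n$. Since $\bM\succeq\E X\,\E X^T$, an observation with precision $\bG_1$ decides membership in class $J$ with error at most $n^{-2}$. Conditioning on this decision gives $\bM(\bG_1)+n^{-1}\bI\succeq C^{-1}\mathrm{diag}(1,\pi^2/J)$. Hence $\bG_2\succeq C^{-1}s\,\mathrm{diag}(n,1+b^2J/n)$, which proves Eqn.~\ref{eq:ex}.

Take $J=n^\theta$ with $0<\theta<1/2$. The blocks are statistically recoverable for polylogarithmic $b$. The second singular value has order $b$, and reaches the noise level only at $b=n^{1/2}$. The computational threshold lies between these, at $b=n^{(1-\theta)/2}$.

\section{Discussion}\label{sec:disc}

For blockmodels of bounded rank, the single number $\scomp$ replaces separate conditions on conditioning, separation and block size. The number of blocks plays no separate role. Propositions~\ref{prop:upper} and~\ref{prop:lower} also apply when full recovery is out of reach, since $\bG(s)$ shows which pairs of blocks can be resolved.

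The results have several limits. The threshold is located only up to a factor $n^{o(1)}$, so the theorem says nothing about constants or about graphs of bounded degree. The exponent in the running time is large, because the matrices $\bJ$ are found by search. Algorithm~\ref{alg} establishes what is possible in polynomial time and is not proposed for practice. Estimating these matrices from the graph would be a natural next step.

When $K$ is unbounded, the algorithm needs the parameters. We do not know the threshold when $K$ grows like a power of $n$ and the parameters are unknown, though Theorem~\ref{thm:main}(b) remains a lower bound there.

Finally, part (a) of the theorem does not use (C3), but part (b) does. When the edge probabilities differ by powers of $n$, counts of small dense subgraphs become useful \citep{Bhaskara}, and a different recursion is presumably needed.

\appendix
\section{Proofs of Technical Lemmas}\label{app}

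\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
We have $\bN_t\preceq\bN_{t+1}$ and $1\le\det\bN_t\le(1+rn)^r<n^{2r}$. Whenever $\bN_{t+1}\preceq n^{\epsilon/2}\bN_t$ fails, the determinant grows by a factor of more than $n^{\epsilon/2}$. So this inequality holds for some $t<T$. For that $t$ put $\bar\bN=n^{\epsilon/2}\bN_t$. Then $n^{-\epsilon}\cT(\bar\bN)=\bG_t$, and
\[
\bI+n\bM(n^{-\epsilon}\cT(\bar\bN))=\bN_{t+1}\preceq\bar\bN .
\]
By induction, all iterates of Eqn.~\ref{eq:rec} with $s=n^{-\epsilon}$ lie below $\bar\bN$. Hence $\bG(n^{-\epsilon})\preceq\bG_t\preceq\bG_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
By Chebyshev's inequality, $|Z_i-z|>n^{-\epsilon/16}$ has probability at most $n^{-\epsilon/8}$. The event $\mathcal E=\{|c-z|\le\sqrt r\,n^{-\epsilon/16}\}$ can fail only if this happens for at least half of the indices $i>k$. So $\PP(\mathcal E^c)\le2^qn^{-\epsilon(q-k)/16}\le n^{-2k-2}$.

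Let $\varphi$ be the standard Gaussian density and $m=m_{\bG_t}$. Then $\nabla^jg_t(c)=\int m(y)\nabla_c^j\varphi(y-c)\,dy$. Since $|m|\le\sqrt r$, the derivatives of order at most $k$ are bounded by $C$. Given $c$, the mean of $\Psi_t$ is the Taylor polynomial of $g_t$ at $c$, evaluated at $z$. On $\mathcal E$ it differs from $g_t(z)$ by at most $Cn^{-\epsilon k/16}\le Cn^{-2}$.

On $\mathcal E$, the Cauchy--Schwarz inequality also gives
\[
\|\bH\nabla^jg_t(c)\|_F^2\le\E|\bH m(z+G)|^2\int\frac{\|\nabla^j\varphi(y-c)\|_F^2}{\varphi(y-z)}\,dy\le C\,\E|\bH m(z+G)|^2 .
\]
Given $c$, the vectors $Z_i-c$, $i\le k$, are independent, and on $\mathcal E$ their second moments are at most one. This bounds the contribution of $\mathcal E$ to $\E|\bH\Psi_t|^2$. Because of the clipping, $\E[|\Psi_t|^2\mid c]\le Cn^{2k}$ always. So $\mathcal E^c$ contributes at most $Cn^{-2}$ to each estimate.
\end{proof}

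\begin{proof}[Proof of Lemma~\ref{lem:select}]
(i) The difference of the square errors is $\eta-2S$, where $S=\sum_{u\ne v}(\bA-\bQ)_{uv}(\bT-\bQ)_{uv}$ and the sum is over $R$. The terms are independent, centered and bounded by $p$, with total variance at most $p\eta$. Bernstein's inequality gives $\PP(S>\eta/4)\le e^{-\eta/(35p)}$.

(ii) By (C2) and a Chernoff bound, with high probability every block $a$ has at least $n\rho_a/2+2$ nodes in $R$. Consider the left side of Eqn.~\ref{eq:join} with $\bQ$ in place of $\bT$. It is zero if $\tau(u)=\tau(u')$. Otherwise it is at least $p/(2\sstat)\ge\frac12p\log^3n$, by Eqn.~\ref{eq:omega}. Passing from $\bQ$ to $\bT$ changes its square root by at most $2\|\bT-\bQ\|_R=o(\sqrt p\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:side}]
(i) Fix $u\ge3$. Let $Y_u'=\bG^{1/2}X_u+G_u'$ be a second observation with independent noise, and put $m_u'=\E[X_u\mid Y_u,Y_u']$. For a multi-index $\nu$ with $|\nu|<D$, the variable $\mathrm{He}_\nu(Y_u'-\bG^{1/2}\E_uX_u)$ is a function of $(Y_u,Y_u')$. Given $(X_u,Y_u)$, it has mean $(\bG^{1/2}\xi_u)^\nu$ and second moment at most $(2D)^{|\nu|}$, by Eqn.~\ref{eq:herm}. Therefore
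\begin{align*}
\big(\E_u[y^TX_u\,(\bG^{1/2}\xi_u)^\nu]\big)^2
&=\big(\E_u[y^Tm_u'\;\mathrm{He}_\nu(Y_u'-\bG^{1/2}\E_uX_u)]\big)^2\\
&\le(2D)^{|\nu|}\,\E_u(y^Tm_u')^2 .
\end{align*}
In $\cK_u(y,\gamma_{i_1},\dotsc,\gamma_{i_j})$ we may replace each $\gamma_i^TX_u$ by $\gamma_i^T\xi_u=(\bG^{1/2}\xi_u)_i$. Expand the cumulant in moments. Each term has one factor of the kind just bounded, and its other factors involve only variables bounded by $2\log n$. Hence
\begin{equation}\label{eq:cum}
\cK_u(y,\gamma_{i_1},\dotsc,\gamma_{i_j})^2\le D^{2(j+1)}(2D)^j\,\E_u(y^Tm_u')^2 .
\end{equation}

Write $y^Tm_u'=h(Y_u,Y_u')$ with $|h|\le\sqrt r|y|$. Then $\E h^2=\E[2h\,y^TX_u-h^2]$. Replacing $Y_u$ by $\bG^{1/2}X_u+G_u$ changes the right side by at most $6r|y|^2\PP(|G_u|>\log n)\le|y|^2/n$. After this replacement it is at most $y^T\bM(2\bG)y$, because two observations with precision $\bG$ are equivalent to one with precision $2\bG$. By Eqn.~\ref{eq:fix2},
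\[
\sum_{u\ge3}\E(y^Tm_u')^2\le y^T\bN y .
\]
Nodes $1$ and $2$ contribute to (i) only when $j=0$, and then at most $2r|y|^2\le2r\,y^T\bN y$.

Let $U_j$ be the left side of (i), summed over $y=\bN^{-1/2}e_1,\dotsc,\bN^{-1/2}e_r$. That left side is a nonnegative quadratic form in $y$, so it is at most $U_j\,y^T\bN y$. By Eqn.~\ref{eq:cum}, $\E U_j\le C(2rD^3)^{j+1}$. Markov's inequality gives $\sum_j\PP(U_j>D^{4(j+1)})\le C\sum_j(2r/D)^{j+1}=o(1)$.

(ii) We deduce this from (i). For $u\in[n]$ let $\bC_u=\E_u[\xi_u\xi_u^T]$, and put $\bC_0=(\bI+\bG)^{-1}$. Define
\[
\Phi(\bH)=\sum_{u=0}^n\bC_u\bH\bC_u,\qquad \bW=\sum_{u=0}^n\bC_u\otimes\bC_u .
\]
Part (i) with $j=1$ says that $\sum_{u\ge1}\bC_u\bG\bC_u\preceq D^8\bN$. Also $\bC_0\bG\bC_0\preceq\bI\preceq\bN$. By Eqn.~\ref{eq:fix2}, $\cT(\Phi(\bG))\preceq\lambda\bG$ with $\lambda=4D^8/s$.

The linear map $\cT\circ\Phi$ preserves the order on Hermitian matrices. Its $t$-th power therefore sends any matrix between $-\bG$ and $\bG$ to one between $-\lambda^t\bG$ and $\lambda^t\bG$. Since $\bG$ is positive definite, all $r^2$ eigenvalues of the map have modulus at most $\lambda$. Its matrix is $p^{-1}(\bB\otimes\bB+\bB^T\otimes\bB^T)\bW$. Taking the trace of the square gives
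\[
\sum_{u,v=0}^n\Big[\big(\tr\bB\bC_u\bB\bC_v\big)^2+\big(\tr\bB^T\bC_u\bB^T\bC_v\big)^2+2\big(\tr\bB\bC_u\bB^T\bC_v\big)^2\Big]\le(r\lambda p)^2 .
\]
All terms are nonnegative, so
\[
\|\bW^{1/2}(\bB\otimes\bB)\bW^{1/2}\|_F^2=\sum_{u,v=0}^n\big(\tr\bB\bC_u\bB^T\bC_v\big)^2\le(pD^9/s)^2 .
\]
Take $w(\xi,\xi')=|\bW^{-1/2}(\xi\otimes\xi')|$. The product bound follows because $(\xi^T\bB\zeta)(\xi'^T\bB\zeta')=(\xi\otimes\xi')^T(\bB\otimes\bB)(\zeta\otimes\zeta')$. Since $\bW\succeq\bC_0\otimes\bC_0$, short vectors have $w\le4r+4\log^2n\le D$. Finally, $\sum_u\E_uw^2=\tr(\bW^{-1}\sum_{u\ge1}\bC_u\otimes\bC_u)\le r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diagram}]
The sum factors over components, so assume $H$ is connected. Delete unmarked leaves repeatedly, and call what remains the core. It is connected and contains all the marks. The deleted vertices form trees hanging from the core. Below, $\deg$ always means degree in $H$, which is at most $D$.

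\emph{Hanging trees.} Contracting a hanging tree $S$, together with the edge to its parent, gives a vector $h_\phi\in\Re^r$ for each placement $\phi$ of $S$. We claim that
\begin{equation}\label{eq:tree}
\sum_\phi h_\phi h_\phi^T\preceq c_S\,\bG=c_S\sum_{i=1}^r\gamma_i\gamma_i^T,\qquad c_S=\prod_{v\in S}\frac{2p}{s}D^{4\deg v}.
\end{equation}
In words, in a sum of squares of linear functions of $h_\phi$, we may replace the vectors $h_\phi$ by the vectors $\gamma_i$ at the cost of a factor $c_S$.

Suppose the top vertex of $S$ is placed at $u$ and has subtrees $S_1,\dotsc,S_l$, where $l\ge0$, with vectors $h^1,\dotsc,h^l$. Then $x^Th_\phi=\cK_u(y,h^1,\dotsc,h^l)$, where $y$ is $\bB^Tx$ or $\bB x$ according to the direction of the top edge. Apply the induction hypothesis to each subtree in turn, and then Lemma~\ref{lem:side}(i). This gives
\[
\sum_\phi(x^Th_\phi)^2\le c_{S_1}\dotsm c_{S_l}\,D^{4(l+1)}\,y^T\bN y .
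\]
Since $y^T\bN y\le p\,x^T\cT(\bN)x=(2p/s)\,x^T\bG x$, the claim follows.

If the core is a single mark, then $\sum_\phi\val^2\le c_S\|\delta\|_{\bG}^2\le c_S$, and we are done.

\emph{The core.} Otherwise, each mark has its only edge in the core, and each unmarked core vertex meets at least two core edges. Use Eqn.~\ref{eq:tree} to replace each hanging tree $S$ by a fixed vector $\gamma_i$, at the cost of a factor $rc_S$.

At an unmarked core vertex $v$ the cumulant has order at least two, so it is a cumulant of $\xi_{\phi(v)}$. Expand it in moments. By Minkowski's inequality, at the cost of a factor $D^{2\deg v}$ we may fix one partition of the half-edges at $v$. Give each part its own independent copy of $\xi_{\phi(v)}$, and give each mark the vector $\delta$. The value is now the expectation of a product, with a factor $\xi^T\bB\zeta$ for each core edge and a factor $\gamma_i^T\xi$ for each hanging tree.

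Write the square of this expectation as an expectation over two independent sets of copies. The two factors of a hanging tree contribute at most $4\log^2n\le D$. By Lemma~\ref{lem:side}(ii), the two factors of a core edge contribute at most $pD^9/s$, times one factor $w$ at each end. The expectation and the sum over placements now factor over the vertices. A mark contributes $w(\delta,\delta)\le D$. At an unmarked vertex with $l\ge2$ core edges, bound all but two of the factors $w$ by $D$, and apply the Cauchy--Schwarz inequality to those two. This vertex contributes at most $D^{l-2}\sum_u\E_uw^2\le D^l$.

In all, each vertex $v$ of $H$ costs at most $D^{4\deg v}$ and each edge at most $pD^9/s$. The degrees sum to $2j$, which gives $(D^{17}p/s)^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
For the second statement, take $a,b$ attaining the minimum in $\sstat$, and reveal all labels other than $\tau(1)$. The Kullback--Leibler divergence between Bernoulli laws with means $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. By (C2), (C3) and Eqn.~\ref{eq:omega}, the total divergence is at most $2/(\kappa\sstat)$, which tends to zero.

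For the first statement, take $R=[n]$. Call $z:[n]\to[K]$ admissible if each block $a$ receives at least $n\rho_a/2$ nodes. With high probability $\tau$ is admissible, and we fix such a $\tau$. Minimize $\|\bA-\bT\|_R^2$ over all admissible $z$, and then apply Eqn.~\ref{eq:join}. We claim that for $t\ge1$,
\begin{equation}\label{eq:count}
\#\{z\text{ admissible}:\|\bT-\bQ\|_R^2\le tp\}\le n^{C(1+t\sstat)} .
\end{equation}
Given this, Lemma~\ref{lem:select}(i) and a union bound over dyadic ranges of $t\ge\log^{3/2}n$ show that with high probability the minimizer has $\|\bT-\bQ\|_R^2\le p\log^{3/2}n$. Lemma~\ref{lem:select}(ii) then finishes the proof.

To prove the claim, let $\bX$ and $\bX'$ have rows $X_u^T$ and $x_{z(u)}^T$, and put $\bD=\bX'\bB\bX'^T-\bX\bB\bX^T$. This matrix has rank at most $2d$ and entries at most $p$ in absolute value. Duality of the nuclear and operator norms gives $\sum_u\bD_{uu}^2\le p\sqrt{2d}\,\|\bD\|_F$. Hence $\|\bD\|_F^2\le2tp+2dp^2\le Ctp$.

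Let $\bm\Pi$ be the projection onto the column space of $\bX$. Since $\bX'^T\bX'\succeq n\bS/2$,
\[
\frac p2\|(\bI-\bm\Pi)\bX'\bO^{1/2}\|_F^2\le\|(\bI-\bm\Pi)\bD\|_F^2+\|\bD(\bI-\bm\Pi)\|_F^2\le Ctp .
\]
That is, $\sum_u|\bO^{1/2}x_{z(u)}-\bH X_u|^2\le Ct$, where $\bH=\bO^{1/2}\bX'^T\bX(\bX^T\bX)^{-1}$ has entries of size $n^{O(1)}$. Round $\bH$ to an integer matrix $\bH'$, for which there are $n^{O(1)}$ possibilities. The points $\bO^{1/2}x_a$ are at least $\sstat^{-1/2}\ge\log^{3/2}n$ apart. So for all but $Ct\sstat$ nodes, $z(u)$ is the index of the point nearest to $\bH'X_u$. Listing the exceptional nodes and their labels gives Eqn.~\ref{eq:count}.
\end{proof}

\section{Cumulants and Hermite Polynomials}\label{app:cum}

We record the standard facts used above; see \citet{McCullagh}. The joint cumulant of bounded variables $U_1,\dotsc,U_j$ is
\[
\mathrm{cum}(U_1,\dotsc,U_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\E\prod_{i\in S}U_i ,
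\]
where $\pi$ runs over the partitions of $[j]$. The absolute values of the coefficients sum to at most $j^j$. The cumulant is multilinear, and for $j\ge2$ it is unchanged when constants are added to its arguments. The moment--cumulant formula is
\[
\E\prod_iU_i=\sum_\pi\prod_{S\in\pi}\mathrm{cum}(U_i:i\in S).
\]

The monic Hermite polynomials satisfy $\mathrm{He}_j(\mu+G)=\sum_i\binom ji\mu^{j-i}\mathrm{He}_i(G)$. For a standard Gaussian variable $G$, orthogonality gives
\begin{equation}\label{eq:herm}
\E\,\mathrm{He}_j(\mu+G)=\mu^j,\qquad \E\,\mathrm{He}_j(\mu+G)^2=\sum_i\binom ji^2i!\,\mu^{2(j-i)}\le(\mu^2+j)^j .
\end{equation}
For a multi-index $\nu$ we write $\mathrm{He}_\nu(y)=\prod_i\mathrm{He}_{\nu_i}(y_i)$.

\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2015)]{AbbeSandon}
E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

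\bibitem[Ailon et~al.(2013)]{Ailon}
N.~Ailon, Y.~Chen, and H.~Xu. Breaking the small cluster barrier of graph clustering. In \emph{Proceedings of ICML}, 2013.

\bibitem[Awerbuch and Kleinberg(2008)]{Awerbuch}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74:97--114, 2008.

\bibitem[Bhaskara et~al.(2010)]{Bhaskara}
A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In \emph{Proceedings of STOC}, 2010.

\bibitem[Choi et~al.(2012)]{Choi}
D.~S. Choi, P.~J. Wolfe, and E.~M. Airoldi. Stochastic blockmodels with a growing number of classes. \emph{Biometrika}, 99:273--284, 2012.

\bibitem[Fu et~al.(2026)]{Fu}
D.~Fu, C.~Jones, Y.~Sohn, and A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

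\bibitem[Holland et~al.(1983)]{Holland}
P.~W. Holland, K.~Laskey, and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5:109--137, 1983.

\bibitem[Jalali et~al.(2015)]{Jalali}
A.~Jalali, Q.~Han, I.~Dumitriu, and M.~Fazel. Relative density and exact recovery in heterogeneous stochastic block models. arXiv:1512.04937, 2015.

\bibitem[Jiao and Han(2020)]{JiaoHan}
J.~Jiao and Y.~Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem[Lei and Rinaldo(2015)]{LeiRinaldo}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43:215--237, 2015.

\bibitem[Lesieur et~al.(2017)]{Lesieur}
T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. \emph{Journal of Statistical Mechanics}, 073403, 2017.

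\bibitem[Li(2026)]{Li}
Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

\bibitem[Lyzinski et~al.(2014)]{Lyzinski}
V.~Lyzinski, D.~L. Sussman, M.~Tang, A.~Athreya, and C.~E. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. \emph{Electronic Journal of Statistics}, 8:2905--2922, 2014.

\bibitem[McCullagh(1987)]{McCullagh}
P.~McCullagh. \emph{Tensor Methods in Statistics}. Chapman and Hall, 1987.

\bibitem[McSherry(2001)]{McSherry}
F.~McSherry. Spectral partitioning of random graphs. In \emph{Proceedings of FOCS}, pages 529--537, 2001.

\bibitem[Montanari and Wein(2022)]{MontanariWein}
A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

\bibitem[Rohe et~al.(2011)]{Rohe}
K.~Rohe, S.~Chatterjee, and B.~Yu. Spectral clustering and the high-dimensional stochastic blockmodel. \emph{Annals of Statistics}, 39:1878--1915, 2011.

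\bibitem[Rush et~al.(2023)]{Rush}
C.~Rush, F.~Skerman, A.~S. Wein, and D.~Yang. Is it easier to count communities than find them? In \emph{Proceedings of ITCS}, 2023.

\bibitem[Schramm and Wein(2022)]{SchrammWein}
T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50:1833--1858, 2022.

\bibitem[Sohn and Wein(2025)]{SohnWein}
Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

\bibitem[Sussman et~al.(2012)]{STFP}
D.~L. Sussman, M.~Tang, D.~E. Fishkind, and C.~E. Priebe. A consistent adjacency spectral embedding for stochastic blockmodel graphs. \emph{Journal of the American Statistical Association}, 107:1119--1128, 2012.

\bibitem[Wein(2025)]{Wein}
A.~S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.

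\bibitem[Young and Scheinerman(2007)]{Young}
S.~Young and E.~Scheinerman. Random dot product graph models for social networks. In \emph{Algorithms and Models for the Web-Graph}, pages 138--149, 2007.

\bibitem[Zhou(2026)]{Zhou}
Z.~Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.

\end{thebibliography}
\end{document}
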